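# One Extra Arm: Exact Regret and Computation in k-max Bandits with Value-Index Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-max bandits with value-index feedback, for $n$ independent arms with arbitrary distributions on $[0,1]$. Regret is measured against the best set of $k$ arms, with no approximation factor. Two obstacles arise: small reward gaps force regret of order $\sqrt T$, and finding the best set is NP-hard.

We show that one extra arm overcomes both. An agent that plays $k+1$ arms achieves regret $O(nk\log^3(nT))$ on every instance, in quasi-polynomial time. With $k+O(\log^3(nT))$ arms, polynomial time suffices. The factor $nk$ is optimal for one extra arm. The winner's index is essential: without it, the regret is $\Omega(\sqrt T)$.

We also determine what is possible with exactly $k$ arms. Under the randomized Exponential Time Hypothesis, the best regret achievable in polynomial time is $T/(\log T)^{2+o(1)}$, and quasi-polynomial time cannot give regret $\mathrm{poly}(n)\,T^{1-c}$ for any $c>0$.

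## 1 Introduction

In a $k$-max bandit, an agent repeatedly chooses some of $n$ arms and earns the largest of their independent outcomes. Under the *value-index feedback* of Wang, Chen and Vojnović (2023), it sees this largest outcome and the arm that produced it. A typical example is a recommendation page, where the platform learns which item was chosen and how it was rated.

Wang et al. proved a regret bound of $O((nk/\Delta)\log T)$ for binary distributions and extended their algorithm to finite supports. Like most results on combinatorial bandits, this guarantee has two limitations. First, it depends on a gap $\Delta$, and the worst case over gaps grows as $\sqrt T$. Second, the offline problem is NP-hard beyond the binary case, so efficient algorithms are compared with only a fraction $\alpha<1$ of the optimum. Their regret against the optimum itself may be linear in $T$.

This paper asks what it takes to compete with the optimum itself. With $k$ arms, we show that the average regret of a polynomial-time agent can decay like $1/\log^2T$ and essentially no faster. With $k+1$ arms, the *total* regret becomes polylogarithmic in $T$, and the NP-hardness disappears.

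These guarantees are uniform over instances. We do not assume that the best $(k+1)$-set is noticeably better than the best $k$-set. Instead, we show that the errors of learning and of optimization can both be charged to the marginal value of one arm, however small it is.

### 1.1 Related work

For semi-bandit feedback, Chen et al. (2016) introduced optimistic estimates of distribution functions, which we also use. Hu and Ghuge (2026) obtained regret $\tilde O(\sqrt{nT})$ in that setting. For value-index feedback, Chen et al. (2026) obtained regret $\tilde O(T^{3/4})$ for bi-Lipschitz distributions. Their algorithm calls an approximation scheme with accuracy of order $T^{-1/4}$. Our lower bound shows that, on general instances, this accuracy is not available in time polynomial in $n$ and $T$. Pasteris et al. (2024) treat adversarial outcomes with approximation factor $1-1/e$.

The closest work on extra arms concerns the best *single* arm. Bhaskara et al. (2023) showed that a few probes per round remove the $\sqrt T$ dependence against this benchmark. Guan (2026) proved that two probes give regret $\Theta(\min\{n,T\})$, even if only the maximum is observed. For $k=1$ that result is sharper than ours. We treat every $k$, and show that for $k\ge2$ the maximum alone no longer suffices. The comparison between one extra participant and full knowledge echoes Bulow and Klemperer (1996).

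The offline problem has a polynomial-time approximation scheme (Chen et al., 2016) and efficient ones (Mehta et al., 2020; Segev and Singla, 2021). Greedy selection comes within $\varepsilon$ of the optimum using $O(k\log(1/\varepsilon))$ arms (Nemhauser et al., 1978). Goel, Guha and Munagala (2010) used logarithms of tail probabilities and a multiplicative budget increase for the related minimum problem. Our budget increase is additive. The rounding method comes from bin packing (Karmarkar and Karp, 1982; Eisenbrand, Pálvölgyi and Rothvoß, 2013).

**Table 1.** Regret bounds. $\mathrm{OPT}_k$ is the reward of the best $k$-set.

| | Feedback | Arms played | Benchmark | Computation | Regret |
|---|---|---|---|---|---|
| Wang et al. (2023) | value-index | $k$ | $\alpha\,\mathrm{OPT}_k$ | $\alpha$-oracle | $O(\frac{nk}{\Delta}\log T)$ |
| Hu and Ghuge (2026) | semi-bandit | $k$ | $(1-\varepsilon)\mathrm{OPT}_k$ | polynomial, fixed $\varepsilon$ | $\tilde O(\sqrt{nT})$ |
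| Chen et al. (2026) | value-index | $k$ | $\mathrm{OPT}_k$ | $T^{-1/4}$-accurate oracle | $\tilde O(T^{3/4})$ |
| Theorem 3.6(a) | value-index | $k+1$ | $\mathrm{OPT}_k$ | quasi-polynomial | $\tilde O(nk)$ |
| Theorem 3.6(b) | value-index | $k+O(\log^3(nT))$ | $\mathrm{OPT}_k$ | polynomial | $\tilde O(nk)$ |
| Theorem 4.2 | value-index | $k$ | $\mathrm{OPT}_k$ | polynomial | $T/(\log T)^{2-o(1)}+\tilde O(n)$ |

### 1.2 Summary of contributions

- With $b\le k$ extra arms, we obtain gap-free regret $O((nk/b)\log^3(nT))$ against the exact optimum. A lower bound of $\Omega(nk/b)$ matches it up to the logarithmic factor.
- We give offline algorithms that come within $\varepsilon$ of $\mathrm{OPT}_k$ using one extra arm in quasi-polynomial time, or polylogarithmically many in time $\mathrm{poly}(n,1/\varepsilon)$.
- We separate value-index feedback from full-bandit feedback. With extra arms, the first allows polylogarithmic regret and the second forces $\sqrt T$.
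- Without extra arms, we find the optimal regret of polynomial-time algorithms. This rests on an additive approximation scheme with running time $2^{\tilde O(1/\sqrt\varepsilon)}\mathrm{poly}(n)$ and a matching conditional lower bound.

**Organization of the paper.** Section 2 sets up the problem. Section 3 treats extra arms and Section 4 treats exactly $k$ arms. Section 5 concludes. All proofs are in the appendices.

## 2 Problem formulation

Arm $i\in[n]$ has outcome $X_i\in[0,1]$ with an unknown, arbitrary distribution function $F_i$. Outcomes are independent across arms and rounds. Define

$$r(S)=\mathbb E\max_{i\in S}X_i=1-\int_0^1\prod_{i\in S}F_i(z)\,dz,\qquad \mathrm{OPT}_k=\max_{|S|=k}r(S).$$

In round $t$ the agent plays a set $P_t$. It observes $Y_t=\max_{i\in P_t}X_{i,t}$ and the smallest index attaining this maximum. We assume $1\le k<n$ and a known horizon $T\ge16$. Whatever the size of $P_t$, the regret is

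$$R(T)=T\cdot\mathrm{OPT}_k-\mathbb E\sum_{t=1}^T r(P_t).$$

Running times are totals over all rounds. Our algorithms use observed values only through comparisons. We ignore the rounding error in evaluating $\exp$ and $\ln$.

The input of the offline problem is a *profile*: numbers $f_i(u)\in[0,1]$, for $i\in[n]$ and $u\in[M]$, that are nondecreasing in $u$. Write

$$f_S(u)=\prod_{i\in S}f_i(u),\qquad G(S)=\frac1M\sum_{u=1}^M f_S(u),\qquad G^*=\min_{|S|=k}G(S).$$

The *true profile* is $f_i(u)=F_i(z_u)$, where $z_u=(u-1)/M$. By monotonicity it satisfies

$$G(S)\le 1-r(S)\le G(S)+1/M. \tag{2.1}$$

## 3 Algorithm and regret bounds with extra arms

### 3.1 Properties of reward functions

We use two properties. One controls optimization error and the other controls estimation error.

**Optimization up to a marginal gain.** Let $g(S)=\max_j\{G(S)-G(S\cup\{j\})\}$ be the largest gain from adding one arm to $S$.

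**Definition 3.1.** A set $S$ is *$\varepsilon$-adequate* if $G(S)\le G^*+\tfrac12 g(S)+\varepsilon$.

Half of the gain from one more arm repairs the suboptimality of an adequate set. The other half will pay for learning.

**Lemma 3.2.** *Given a profile and $\varepsilon\in(0,1/4]$, one can compute*

*(a) an $O(\varepsilon)$-adequate set of $k$ arms, in time $M^{O(1)}(1/\varepsilon)^{O(\log^3n)}$;*

*(b) a set $S$ of at most $k+O(\log^3(n/\varepsilon))$ arms with $G(S)\le G^*+O(\varepsilon)$, in time $\mathrm{poly}(n,M,1/\varepsilon)$.*

For (a), we guess the few arms of large amplitude and solve a convex relaxation over the others. At its optimum, all fractional arms have the same marginal value. Rounding therefore costs nothing to first order. We round so that the second-order cost is a small fraction of that marginal value.

**Relative smoothness.** The next inequality holds at each threshold separately. It takes the place of the triggering-probability smoothness condition of Wang et al. (2023).

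**Lemma 3.3.** *Let $0<\gamma\le1$ and $\rho=\gamma/(3\ln T)$. Suppose that $f_i,\bar f_i\in[0,1]$ and $\beta_i\ge0$ satisfy*

$$f_i\,\bigl(1-\rho(1-f_i)-\beta_i\bigr)\le\bar f_i\le f_i\qquad(i\in[n]). \tag{3.1}$$

*Then, for all sets $P$ and $O$,*

$$f_P-f_O\le\frac{\bar f_P-\bar f_O+\gamma(\bar f_P-\bar f_{P\cup O})}{1+\rho}+3f_P\sum_{i\in P}\beta_i+\frac1T .$$

The relative error $\rho$ produces no additive term. Only the errors $\beta_i$ accumulate, and they will decay as the inverse of the sample size.

### 3.2 Algorithm and regret bound

To obtain (3.1) for arbitrary distributions, we splice censored observations into independent samples. The construction uses the same information as the estimator of Kaplan and Meier (1958).

When arm $i$ loses to arm $I$ with value $Y$, we learn that $X_i\in D$. Here $D=[0,Y]$ if $i>I$, and $D=[0,Y)$ if $i<I$. For each arm, keep these sets in a sorted list $D_1\subseteq\dots\subseteq D_m$. Put $D_0=\emptyset$ and $D_{m+1}=[0,1]$.

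Each arm also has a *tape* of cells, initially empty. Whenever the arm is played, append a blank cell and then do the following.

- If the arm loses, insert $D$ into its list.
- If it wins with value $X\in D_l\setminus D_{l-1}$, write $X$ in the $l$-th blank cell.

Between rounds there are as many blank cells as sets in the list. We call $D_l$ the *label* of the $l$-th blank cell.

At a threshold $z$, a cell is *high* if it holds a value above $z$. It is *low* if it holds a value at most $z$, or is blank with label contained in $[0,z]$. Otherwise it is *undecided*. Let $N_i(z)$ and $H_i(z)$ count the low and high cells before the first undecided cell, or on the whole tape if there is none.

**Lemma 3.4.** *Fix any policy and any arm $i$.*

*(a) $N_i(z)$ is the number of past rounds with $i\in P_t$ and $Y_t\le z$.*

*(b) The process can be coupled with independent variables $V_1,V_2,\ldots\sim F_i$ so that, at all times, cell $j$ either holds $V_j$ or is blank with a label containing $V_j$.*

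**Algorithm 1** (parameters $\rho\in(0,1]$ and $b\ge0$, and an offline oracle)

Set $M=T$, $\sigma=\rho/12$ and $\lambda=2\ln(2nT^3)/\sigma$. In each round:

1. For every $i$ and $u$, with $N=N_i(z_u)$, $H=H_i(z_u)$ and $0/0=0$, compute
$$\tilde f_i(u)=\frac{\max\{(1-\sigma)N-\lambda,\,0\}}{(1-\sigma)N+(1+\sigma)H},\qquad \bar f_i(u)=\max_{u'\le u}\tilde f_i(u').$$
2. Run the oracle on the profile $\bar f$ to obtain a set $S_t$.
3. Add $b$ arms to $S_t$ one at a time, each with the largest gain under $\bar f$. Call the result $P_t$.
4. Play $P_t$ and update the tapes and lists of its arms.

**Lemma 3.5.** *With probability at least $1-1/T$, the true profile and $\bar f$ satisfy (3.1) in all rounds and at all $u$, with $\beta_i(u)=\min\{1,6\lambda/N_i(z_u)\}$. Moreover, for every $u$,*

$$\mathbb E\sum_{t=1}^T f_{P_t}(u)\sum_{i\in P_t}\beta_{i,t}(u)=O\!\left(\frac{n\log^2(nT)}{\rho}\right),$$

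*where $\beta_{i,t}(u)$ is the value at the start of round $t$.*

Our main result follows.

**Theorem 3.6.** *Let $1\le b\le k$. Run Algorithm 1 with $\rho=b/(6k\ln T)$ and either oracle of Lemma 3.2 at accuracy $\varepsilon=1/T$. For all distributions $F_1,\dots,F_n$ on $[0,1]$,*

$$R(T)=O\!\left(\frac{nk}{b}\log^3(nT)\right).$$

*(a) With the first oracle, the algorithm plays at most $k+b$ arms and runs in time $T^{O(\log^3n)}$.*

*(b) With the second, it plays at most $k+b+O(\log^3(nT))$ arms and runs in time $\mathrm{poly}(n,T)$.*

The theorem also applies to agents restricted to $k$ arms, since $\mathrm{OPT}_{k'}\ge(k'/k)\mathrm{OPT}_k$ for $k'\le k$ by submodularity. It gives $\alpha$-approximation regret $O(nk\log^3(nT))$ with $\alpha=1-1/k$ in quasi-polynomial time, and with $\alpha=1-O(\log^3(nT)/k)$ in polynomial time.

**Proof sketch.** Let $O$ be optimal. The regret of $P$ is the gain from adding $O$ to $P$, minus the gain from adding $P$ to $O$. Both gains are nonnegative. Under the estimated profile, the extra arms create a surplus of at least $b/(2k)$ times the first gain. It is therefore enough to estimate both gains to relative accuracy about $b/k$. The remaining additive errors form a harmonic series. The full proof is in Appendix B.5.

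### 3.3 Lower bounds

**Theorem 3.7.** *Consider any algorithm that plays at most $k+b$ arms.*

*(a) If $1\le b\le k$, $n\ge128k$ and $T\ge nk^2/b^2$, then $R(T)=\Omega(nk/b)$ on some Bernoulli instance, even with semi-bandit feedback.*

*(b) If $k\ge2$, $n>2(k+b)$ and only the maximum value is observed, then $R(T)\ge\sqrt T/128$ on some Bernoulli instance.*

Part (b) shows what the index provides. A rare success of a weak arm identifies that arm at once. Without the index, it is lost in the noise of a strong arm.

## 4 Polynomial-time regret without extra arms

With exactly $k$ arms there is no surplus to spend, and the oracle's error is paid in every round. We first make this error as small as polynomial time allows.

**Lemma 4.1.** *Given a profile and $\varepsilon\in(0,1/4]$, a set of $k$ arms with $G(S)\le G^*+O(\varepsilon)$ can be computed in time $2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}\mathrm{poly}(n,M)$.*

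The square root appears because we optimize the first-order term exactly. The logarithm of the optimal set's distribution function then has to be guessed only to accuracy $\sqrt\varepsilon$.

**Theorem 4.2.** *Consider algorithms that play $k$ arms.*

*(a) Under value-index feedback, some algorithm runs in time $\mathrm{poly}(n,T)$ and has*

$$R(T)=O\!\left(\frac{T(\log\log T)^4}{\log^2T}+n\log^4(nT)\right).$$

*(b) Assume the randomized Exponential Time Hypothesis, and let $c\in(0,1)$. No algorithm running in time $\mathrm{poly}(n,T)$ has*

$$R(T)=O\!\left(\frac{T}{\log^{2+c}T}+n^{1/c}\,T^{1-c}\right).$$

*No algorithm running in time $\exp(\mathrm{polylog}(nT))$ has $R(T)=O(n^{1/c}T^{1-c})$. Both statements hold even if the distributions are known and have supports of constant size.*

## 5 Conclusion

For $k$-max bandits, the difference between $k$ and $k+1$ arms is the difference between nearly linear and polylogarithmic regret for quasi-polynomial-time agents. The improvement relies on observing the winner's index.

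Two questions remain open. We do not know whether one extra arm suffices in polynomial time; our polynomial-time algorithm uses polylogarithmically many. We also do not know whether the factor $\log^3(nT)$ can be removed for every $k$, as Guan (2026) did for $k=1$.

## Appendix A. Known tools and additional notation

**Hardness.** By the sparsification lemma (Impagliazzo et al., 2001), the randomized Exponential Time Hypothesis implies that no bounded-error algorithm decides 3SAT with $N$ clauses in time $2^{o(N)}$. We combine this with the following theorem.

**Theorem A.1** (Dinur, 2007, using Ben-Sasson and Sudan, 2008). *There are constants $d$ and $\zeta_0>0$, a finite alphabet $\Sigma$, and a polynomial-time reduction with the following property. A 3SAT formula with $N$ clauses is mapped to a graph of size $N\,\mathrm{polylog}\,N$ and degree at most $d$, with a constraint in $\Sigma\times\Sigma$ on each edge. If the formula is satisfiable, some labelling of the vertices satisfies every edge. Otherwise, every labelling violates at least a $\zeta_0$ fraction of the edges.*

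**Logarithmic profiles.** In the offline proofs we replace $f_i(u)$ by $\max\{f_i(u),\varepsilon\}$. This changes each $G(S)$ by at most $\varepsilon$, because a product that changes is at most $\varepsilon$ both before and after. The same bound holds for

$$G(S)-\tfrac12g(S)=\min_j\tfrac12\bigl(G(S)+G(S\cup\{j\})\bigr). \tag{A.1}$$

Put $L=\ln(1/\varepsilon)$ and $\Lambda_i(u)=-\ln f_i(u)\in[0,L]$. Each $\Lambda_i$ is nonincreasing. For $x\in[0,1]^n$, let

$$\Lambda_x=\sum_ix_i\Lambda_i,\qquad G(x)=\frac1M\sum_ue^{-\Lambda_x(u)}.$$

We identify sets with their indicator vectors. The function $G$ is convex, with partial derivatives bounded by $L$. It can therefore be minimized over $\{x\in[0,1]^n:\sum_ix_i=k\}$ to within $\varepsilon$ in time $\mathrm{poly}(n,M,1/\varepsilon)$.

**Rounding.** We use the following form of the Karmarkar–Karp halving argument.

**Lemma A.2.** *Let $x\in[0,1]^n$ have an integer sum. For each fractional coordinate $i$, let $h_i$ be a real sequence, on a common finite index set, with last term $0$ and total variation at most $V$. In polynomial time one can find $y\in\{0,1\}^n$ that has the same sum, agrees with $x$ on its integral coordinates, and satisfies*

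$$\Bigl|\sum_i(y_i-x_i)h_i(u)\Bigr|\le V(4\log_2n+7)\quad\text{for all }u.$$

*Proof.* Suppose that $m\ge8$ coordinates are fractional. Let $\nu(u)\in[0,mV]$ be the sum, over these coordinates, of the variation of $h_i$ from $u$ to the end. Group the indices $u$ by $\lfloor\nu(u)/(4V)\rfloor$ and choose one index from each group.

Move the fractional coordinates to a vertex of the polytope in $[0,1]^m$ that preserves $\sum_ix_i$ and the value of $\sum_ix_ih_i$ at the chosen indices. There are at most $m/4+2\le m/2$ equations, so at most $m/2$ coordinates remain fractional. If $u^*$ is the chosen index in the group of $u$, the change at $u$ is at most

$$\sum_i|h_i(u)-h_i(u^*)|\le|\nu(u)-\nu(u^*)|\le4V.$$

After at most $\log_2n$ repetitions, at most seven coordinates are fractional. Round them in any way that preserves the sum. Since $|h_i|\le V$, this costs at most $7V$. ∎

## Appendix B. Proofs

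### B.1 Proof of Lemma 3.2

**Part (a).** Let $O$ be an optimal $k$-set. Put $\Gamma=3(4\log_2n+7)$ and $a=1/(4\Gamma^2)$.

*Step 1: guess the large arms.* Give each point $u$ weight $1/M$. Append a last point at which all $\Lambda_i$ vanish. Between consecutive points, insert points at which the arms move to their next values one at a time. All new points have weight zero. Now $G$ is unchanged, and $\Lambda_O$ drops by at most $L$ per step.

Let $u_0$ be the last point with $\Lambda_O(u_0)\ge L$, or the first point if there is none. Then $\Lambda_O(u_0)\le2L$. Delete all earlier points and move their weight to $u_0$. Write $\omega_u$ for the resulting weights and $\tilde G$ for the resulting objective. By monotonicity and the choice of $u_0$,

$$G\le\tilde G,\qquad \tilde G(O)\le G^*+\varepsilon. \tag{B.1}$$

The set $Q=\{i\in O:\Lambda_i(u_0)>a\}$ has at most $2L/a$ elements. The algorithm tries every $u_0$ and every $Q$ of at most this size, skipping infeasible guesses. It returns the candidate that minimizes (A.1). There are at most $M^{O(1)}n^{O(L/a)}=M^{O(1)}(1/\varepsilon)^{O(\log^3n)}$ guesses. It remains to analyse the correct one.

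Call arm $i$ *light* if $\Lambda_i(u_0)\le a$. Fix $x_i=1$ on $Q$, and $x_i=0$ on all other arms that are not light.

*Step 2: find a fractional solution.* Given $x$, define

$$w_u=\omega_ue^{-\Lambda_x(u)},\qquad d_i=\sum_uw_u\Lambda_i(u)=-\partial_i\tilde G(x).$$

Let $\tau=1/\lceil k/\varepsilon\rceil$, and start from any admissible $0/1$ vector with sum $k$. While there are light arms with $x_i<1$, $x_j>0$ and $d_i>d_j+\tau$, move mass $\tau$ from $j$ to $i$. The second derivative in this direction is at most $a^2\le1$. Each move thus lowers $\tilde G$ by at least $\tau^2/2$, and the process ends within $2/\tau^2$ moves.

At the end, let $\theta$ be the largest of $\tau$ and the values $d_i$ of light arms with $x_i<1$. Every light arm satisfies

$$x_i<1\ \Rightarrow\ d_i\le\theta,\qquad x_i>0\ \Rightarrow\ d_i\ge\theta-\tau. \tag{B.2}$$

The positive and negative parts of $\mathbf 1_O-x$ have equal mass, at most $k$. Convexity and (B.2) give

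$$\tilde G(x)\le\tilde G(O)+\sum_id_i(\mathbf 1_O-x)_i\le\tilde G(O)+k\tau\le G^*+2\varepsilon. \tag{B.3}$$

If $x$ is integral, it is a $2\varepsilon$-adequate candidate. Suppose it is not.

*Step 3: round.* Let $s(u)=\sum_{u'\le u}w_{u'}$. For each fractional $i$, put

$$h_i(u)=\Lambda_i(u)\left(\frac1a+\frac{s(u)}{\theta}\right).$$

The variation of $\Lambda_i/a$ is at most $1$. The variation of $s\Lambda_i$ is at most

$$\sum_uw_{u+1}\Lambda_i(u+1)+\sum_us(u)\bigl(\Lambda_i(u)-\Lambda_i(u+1)\bigr)\le2d_i\le2\theta,$$

since the second sum equals $d_i$ by summation by parts. So $h_i$ has variation at most $3$.

Lemma A.2 gives a $k$-set $S$, our candidate, for which $\xi=\Lambda_S-\Lambda_x$ satisfies

$$|\xi(u)|\le\frac{\Gamma}{1/a+s(u)/\theta}\le\frac14.$$

Consequently,

$$\sum_uw_u\xi(u)^2\le\Gamma^2\int_0^\infty\frac{ds}{(1/a+s/\theta)^2}=\Gamma^2a\theta=\frac\theta4.$$

Only fractional coordinates have changed, and all of them have $d_i\in[\theta-\tau,\theta]$. Hence $\sum_uw_u\xi(u)=\sum_id_i(\mathbf 1_S-x)_i\ge-k\tau$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we obtain

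$$\tilde G(S)\le\tilde G(x)+k\tau+\theta/4. \tag{B.4}$$

*Step 4: add an arm.* Rounding preserves the sum, so some fractional arm $j$ lies outside $S$. Since $1-e^{-z}\ge ze^{-z}$,

$$\tilde G(S)-\tilde G(S\cup\{j\})=\sum_uw_ue^{-\xi(u)}\bigl(1-e^{-\Lambda_j(u)}\bigr)\ge e^{-1/4-a}d_j\ge\frac{\theta-\tau}{2}.$$

Combining this with (B.1), (B.3) and (B.4),

$$\tfrac12\bigl(G(S)+G(S\cup\{j\})\bigr)\le\tilde G(S)-\frac{\theta-\tau}4\le G^*+4\varepsilon.$$

By (A.1), $S$ is $O(\varepsilon)$-adequate.

**Part (b).** Compute $x$ with sum $k$ and $G(x)\le G^*+\varepsilon$. Append a last point of weight zero at which all $\Lambda_i$ vanish. Put

$$V=1+2\ln(nL/\varepsilon),\qquad B=\lceil2V(4\log_2n+7)\rceil.$$

Consider in turn the $O(\log(n/\varepsilon))$ levels $\ell=2^j\varepsilon/n<L$, for $j\ge0$. The sets $\{i:\Lambda_i(u)>\ell\}$ are nested as $u$ varies. Order the arms so that each of these sets is a prefix. Raise the coordinates of $x$ to $1$ in this order, stopping when a total mass $B$ has been added or all coordinates equal $1$.

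Let $x'$ be the vector obtained after all levels. Its sum is an integer, at most $k+O(\log^3(n/\varepsilon))$. Define

$$E(u)=\max\Bigl\{\varepsilon/n,\ \max_{i:\,x'_i<1}\Lambda_i(u)\Bigr\},\qquad h_i=\Lambda_i/E .$$

For fractional $i$ we have $0\le h_i\le1$ and

$$h_i(u+1)-h_i(u)\le1-\frac{E(u+1)}{E(u)}\le\ln\frac{E(u)}{E(u+1)}.$$

The upward variation of $h_i$ is thus at most $\ln(nL/\varepsilon)$, and its total variation is at most $V$. Lemma A.2 rounds $x'$ to a set $S$ with $|\Lambda_S-\Lambda_{x'}|\le BE/2$.

Fix $u$. If $E(u)=\varepsilon/n$, rounding changes $\Lambda(u)$ by at most $\varepsilon$, so $\Lambda_S(u)\ge\Lambda_x(u)-\varepsilon$.

Otherwise, take the level with $\ell<E(u)\le2\ell$. Some arm with $\Lambda_i(u)>\ell$ was never raised to $1$. All of the mass $B$ added at this level therefore went to arms whose value at $u$ exceeds $\ell$. Hence $\Lambda_{x'}(u)\ge\Lambda_x(u)+BE(u)/2$, and $\Lambda_S(u)\ge\Lambda_x(u)$.

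It follows that $G(S)\le e^\varepsilon G(x)\le G^*+3\varepsilon$. ∎

### B.2 Proof of Lemma 3.3

Let $U=P\cup O$ and $\beta=\sum_{i\in P}\beta_i$. The numerator in the claim is

$$W=(1+\gamma)(\bar f_P-\bar f_U)-(\bar f_O-\bar f_U).$$

Since $W\ge-\bar f_O\ge-f_O$, the claim holds if $f_P\le1/T$. Assume $f_P>1/T$, so that $\sum_{i\in P}(1-f_i)\le\ln T$.

For any $A\subseteq P$ we have

$$\bar f_A\ge f_A\Bigl(1-\rho\sum_{i\in A}(1-f_i)-\beta\Bigr),\qquad f_A\sum_{i\in A}(1-f_i)\le1-f_A. \tag{B.5}$$

The first inequality follows by multiplying the bounds (3.1). For the second, take independent events of probabilities $1-f_i$. The left side is at most the probability that exactly one occurs, and the right side is the probability that at least one does.

Taking $A=P$ in (B.5),

$$\bar f_P-\bar f_U\ge\bar f_P(1-f_{O\setminus P})\ge(1-\gamma/3)(f_P-f_U)-\beta f_P.$$

Taking $A=P\setminus O$,

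$$\bar f_O-\bar f_U\le f_O(1-\bar f_A)\le(1+\rho)(f_O-f_U)+\beta f_P.$$

Finally, $(1+\gamma)(1-\gamma/3)\ge1+\gamma/3\ge1+\rho$. Therefore $W\ge(1+\rho)(f_P-f_O)-3\beta f_P$, which implies the claim. ∎

### B.3 Proof of Lemma 3.4

**Part (a).** There is one low filled cell for each win with value at most $z$. There is one low blank cell for each loss with $Y\le z$. It remains to show that no undecided cell precedes a low cell.

Labels are sorted, so this is true for a low blank cell. Now consider a cell filled with $X\le z$. When it was filled, all earlier blank cells had labels contained in $[0,X)$, so they were low. They stay low, because the label of a cell can only shrink and a value written in a cell lies in its label.

**Part (b).** Draw $V_1,V_2,\ldots$ independently from $F_i$. Generate the other arms as usual, and generate arm $i$ from the $V_j$ as described below. We maintain the following invariant, conditionally on the history:

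- filled cell $j$ holds $V_j$;
- the remaining $V_j$ are independent;
- the variable of a blank cell has law $F_i$ conditioned on the label, and that of a future cell has law $F_i$.

Almost surely, every label has positive probability. Suppose that $i$ is played. After the new cell is appended, let $W_1,\dots,W_{m+1}$ be the variables of the blank cells. Define the outcome to be $X=W_l$, where $l$ is the largest index with $W_l\notin D_{l-1}$. Write $\mu$ for the law of arm $i$. For measurable $A\subseteq D_l\setminus D_{l-1}$,

$$\Pr(X\in A)=\frac{\mu(A)}{\mu(D_l)}\prod_{l'>l}\frac{\mu(D_{l'-1})}{\mu(D_{l'})}=\mu(A).$$

So $X$ has the correct conditional law.

Condition also on the other outcomes in this round. They determine the set $D$ of values with which arm $i$ loses.

A win with value $X\in D_l\setminus D_{l-1}$ reveals exactly that $W_l=X$ and that $W_{l'}\in D_{l'-1}$ for all $l'>l$.

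A loss, with $D_{l-1}\subseteq D\subseteq D_l$, reveals exactly that $W_l\in D$ and that $W_{l'}\in D_{l'-1}$ for all $l'>l$.

In both cases the information is a product of conditions on single cells, and these conditions match the updated tape and labels. The invariant is preserved. ∎

### B.4 Proof of Lemma 3.5

Let $\ell=\ln(2nT^3)$. Fix $i$ and $u$, and write $f=f_i(u)$ and $q=1-f$. Suppose that $N$ of $V_1,\dots,V_J$ are at most $z_u$ and $H=J-N$ exceed it. Then $fH-qN$ is a sum of $J$ independent centred variables, bounded by $1$ and with variance $fq$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,

$$|fH-qN|\le\sqrt{2\ell Jfq}+\ell\le\sigma(fH+qN)+\lambda. \tag{B.6}$$

The last step uses $Jfq\le fH+qN$. Take a union bound over $i$, $u$ and $J\le T$. By Lemma 3.4(b), (B.6) holds for all counts used by the algorithm with probability at least $1-1/T$.

Let $Z=(1-\sigma)N+(1+\sigma)H$. We have the identity

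$$fZ-\bigl((1-\sigma)N-\lambda\bigr)=(fH-qN)+\sigma(fH+qN)+\lambda. \tag{B.7}$$

By (B.6) this is nonnegative, so $\tilde f\le f$.

Inequality (B.6) also gives $fH\le2qN+2\lambda$. Hence (B.7) is at most $2\sigma(fH+qN)+2\lambda\le6\sigma qN+3\lambda$. If $N\ge6\lambda$, then $fZ\ge(1-\sigma)N-\lambda\ge N/2$, and so

$$1-\tilde f/f\le12\sigma q+6\lambda/N=\rho q+\beta_i(u).$$

If $N<6\lambda$, then $\beta_i(u)=1$ and the lower bound in (3.1) is trivial. Passing from $\tilde f$ to $\bar f$ preserves both bounds, because the true profile is nondecreasing.

For the second claim, note that $f_{P_t}(u)$ is the conditional probability that $Y_t\le z_u$. By Lemma 3.4(a), this event increases $N_i(z_u)$ by one for every $i\in P_t$. The expectation is therefore at most

$$n\sum_{N=0}^{T-1}\min\{1,6\lambda/N\}=O(n\lambda\log T).\qquad∎$$

### B.5 Proof of Theorem 3.6

Let $O$ be a best $k$-set for the true distributions, and put $\gamma=b/(2k)$. Fix a round. Write $\bar G$ and $\bar g$ for the objective and the largest gain under $\bar f$. Both oracles return an $O(1/T)$-adequate set, so

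$$\bar G(S_t)\le\bar G(O)+\tfrac12\bar g(S_t)+O(1/T).$$

The gain from an arm decreases as the set grows. Thus the first greedy step gains $\bar g(S_t)$, and every step gains at least $\bar g(P_t)$. For the same reason, $\bar G(P_t)-\bar G(P_t\cup O)\le k\,\bar g(P_t)$. Since $\gamma k=b/2\le b-\frac12$, it follows that

$$\bar G(P_t)-\bar G(O)+\gamma\bigl(\bar G(P_t)-\bar G(P_t\cup O)\bigr)\le O(1/T). \tag{B.8}$$

On the event of Lemma 3.5, apply Lemma 3.3 at each $u$ and average over $u$. Together with (B.8) and (2.1), this gives

$$\mathrm{OPT}_k-r(P_t)\le O(1/T)+\frac3M\sum_uf_{P_t}(u)\sum_{i\in P_t}\beta_{i,t}(u).$$

The complementary event contributes at most $1$ to $R(T)$. Summing over rounds and using Lemma 3.5,

$$R(T)=O\!\left(\frac{n\log^2(nT)}{\rho}\right)=O\!\left(\frac{nk}b\log^3(nT)\right).$$

The set sizes and running times follow from Lemma 3.2. ∎

### B.6 Proof of Theorem 3.7

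Both parts use the change of measure of Auer et al. (2002).

**Part (a).** Form $k$ disjoint groups of $n'=\lfloor n/k\rfloor\ge128$ arms. In each group choose one *good* arm uniformly and independently. Put

$$\eta=4b/k,\qquad \kappa=\frac{n'}{64T\eta^2}.$$

Good arms succeed with probability $1-e^{-\kappa(1+\eta)}$, and all others with probability $1-e^{-\kappa}$. Each outcome is the indicator that a Poisson variable is positive. The divergence from an ordinary arm to a good arm is therefore at most $\kappa(\eta-\ln(1+\eta))\le\kappa\eta^2/2$.

Fix a group and the good arms of the other groups. Order the pulls in this group by round, and by index within a round. Let $C_j\le T$ count the pulls of arm $j$ among the first $16T$ of them. Let $\mathbb E_j$ refer to the instance where $j$ is good, and $\mathbb E_0$ to the one where this group has no good arm. The chain rule and Pinsker's inequality, applied to the history stopped after these pulls, give

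$$\mathbb E_jC_j\le\mathbb E_0C_j+T\sqrt{\kappa\eta^2\,\mathbb E_0C_j/4}.$$

Since $\sum_jC_j\le16T$, the average over $j$ is at most $16T/n'+T/4\le3T/8$.

There are at most $2kT$ pulls in total, so at most $k/8$ groups receive more than $16T$. The expected number of pulls of good arms is thus at most $3kT/8+kT/8=kT/2$.

Write $\Lambda(P)=-\ln(1-r(P))$. The optimal value of $\Lambda$ over $k$-sets is $\Lambda^*=\kappa(k+4b)$. The condition on $T$ gives $\kappa k\le1$, so $\Lambda^*\le5$. The expected time average of $\Lambda(P_t)$ is at most

$$\kappa(k+b)+\kappa\eta k/2=\Lambda^*-\kappa b.$$

By convexity, $\mathrm{OPT}_k-r(P)\ge e^{-\Lambda^*}(\Lambda^*-\Lambda(P))$. The regret averaged over instances is at least $e^{-5}T\kappa b=\Omega(nk/b)$.

**Part (b).** In the base instance, arm $1$ is Bernoulli$(1/2)$ and all other arms are zero. If arm $1$ is omitted in at least $\sqrt T$ rounds in expectation, the regret is at least $\sqrt T/2$. Assume otherwise.

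Some arm $j\ne1$ is played at most $T/2$ times in expectation. Make it Bernoulli$(\theta)$, with $\theta=1/(8\sqrt T)$. The divergence from the base instance to the new one is at most $\theta^2$ in a round that includes arm $1$, and at most $2\theta$ in any other round. The total is at most $17/64$, so the total variation distance is below $3/8$.

In the new instance, $j$ is therefore omitted in at least $T/8$ rounds in expectation. Each such round has regret at least $\theta/2$, and no round has negative regret. Hence $R(T)\ge\sqrt T/128$. ∎

### B.7 Proof of Lemma 4.1

Resample the profile at $M=\lceil1/\varepsilon\rceil$ equally spaced points. By monotonicity, this changes every $G(S)$ by at most $\varepsilon$.

*Case $k>\varepsilon^{-3}$.* Compute $x$ with sum $k$ and $G(x)\le G^*+\varepsilon$. Move to a vertex that preserves the sum and all $M$ values $\Lambda_x(u)$. Round up its at most $M+1$ fractional coordinates.

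For every set $S$, the sum $\sum_{i\in S}(f_{S\setminus\{i\}}-f_S)$ is the probability that exactly one of some independent events occurs, so it is at most $1$. While $|S|>k$, we can thus remove an arm at cost at most $1/k$. The total cost is at most $(M+1)/k\le\varepsilon$.

*Case $k\le\varepsilon^{-3}$.* Let $O$ be optimal and $\delta=\sqrt\varepsilon$. Guess the nonincreasing function

$$\psi(u)=\delta\,\bigl\lfloor\min\{\Lambda_O(u),L\}/\delta\bigr\rfloor .$$

It has $J=\lfloor L/\delta\rfloor+1$ possible values, so there are at most $(M+1)^J$ guesses. Its level sets are intervals, which we call blocks. Call a block *ordinary* if its value is below $\delta\lfloor L/\delta\rfloor$.

Round each $\Lambda_i$ down to a multiple of $\delta/k$, obtaining $\Lambda_i'$. Call a $k$-set $S$ *compatible* if

- $\Lambda'_S\ge\psi-\delta$ at the last point of every block, and
- $\Lambda'_S\le\psi+\delta$ at the first point of every ordinary block.

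For the correct guess, $O$ is compatible. By monotonicity, a compatible set has $|\Lambda_S-\psi|\le2\delta$ on ordinary blocks and $\Lambda_S\ge L-2\delta$ elsewhere.

Among compatible sets, maximize the additive function

$$\sum_{u\text{ in ordinary blocks}}e^{-\psi(u)}\Lambda_S(u).$$

Dynamic programming over the arms does this exactly. A state records the number of chosen arms and the values of $\Lambda'$ at the at most $2J$ endpoints. There are at most $(k+1)(k^2L/\delta+1)^{2J}=2^{O(\varepsilon^{-1/2}L^2)}$ states.

Let $S$ be the maximizer. On ordinary blocks, use $e^{-z}\le1-z+z^2$ for $z=\Lambda_S-\psi$, and $e^{-z}\ge1-z$ for $z=\Lambda_O-\psi$. This gives

$$G(S)\le G(O)+4\delta^2+e^{2\delta-L}=G^*+O(\varepsilon).$$

Return the best set over all guesses. ∎

### B.8 Proof of Theorem 4.2

**Part (a).** Run Algorithm 1 with $b=0$, the oracle of Lemma 4.1, and

$$\rho=\varepsilon=\min\{1/4,\ (\ln\ln T)^4/\ln^2T\}.$$

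Then $\varepsilon^{-1/2}\log^2(1/\varepsilon)=O(\log T)$, so the running time is polynomial.

Let $O$ be a best $k$-set. On the event of Lemma 3.5, $\bar G(P_t)\le\bar G(O)+O(\varepsilon)\le G(O)+O(\varepsilon)$. The inequalities (B.5) use only (3.1), and they give

$$f_{P_t}(u)-\bar f_{P_t}(u)\le\rho+f_{P_t}(u)\sum_{i\in P_t}\beta_{i,t}(u).$$

By (2.1) and Lemma 3.5, $R(T)=O(\varepsilon T+n\log^2(nT)/\varepsilon)$, which proves the claim.

**Part (b).** Apply Theorem A.1 to a formula with $N$ clauses, and delete isolated vertices.

*Step 1: an exact cover instance.* Put $s=d+2|\Sigma|$. The ground set consists of

- $s-\deg(v)$ private elements for each vertex $v$;
- $s-2|\Sigma|+2$ private elements for each edge;
- one shared element for each end of each edge and each symbol of $\Sigma$.

For a vertex and a symbol, form a set from the private elements of the vertex and the shared elements with that symbol at its edge ends. For an edge and a satisfying pair of symbols, form a set from the private elements of the edge and all its shared elements except the two named by the pair.

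Every set has $s$ elements. Let $k$ be the number of vertices plus the number of edges. The ground set has $m=sk\le N\,\mathrm{polylog}\,N$ elements, and there are $n=O(m)$ sets. A satisfying labelling gives an exact cover by $k$ sets.

Conversely, take any $k$ sets. Label each vertex for which exactly one set is chosen with the symbol of that set, and label the others arbitrarily. An edge is satisfied if its private elements, its shared elements and the private elements of its endpoints are all covered exactly once. Each element is relevant to at most $d$ edges.

Call a collection of $k$ sets *bad* if at least $\zeta m$ elements are not covered exactly once. For a small enough constant $\zeta>0$, every collection is bad when the formula is unsatisfiable.

*Step 2: a $k$-max instance.* Number the elements $1,\dots,m$. Place element $p$ at the two positions $p$ and $2m+1-p$. Let $A_i\subseteq[2m]$ be the positions of set $i$. For $u\in[2m]$, define

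$$\Lambda_i(u)=\frac{|A_i\cap[u,2m]|}{2m},\qquad \psi(u)=\frac{2m-u+1}{2m},\qquad Z=\sum_ue^{\psi(u)}\le2em.$$

Split $[0,1)$ into consecutive left-closed intervals of lengths $e^{\psi(u)}/Z$. Set $F_i=e^{-\Lambda_i(u)}$ on the $u$-th interval, and $F_i(1)=1$. This distribution has at most $2s+1$ atoms.

For a $k$-set $S$, let $\xi=\Lambda_S-\psi$. Then $|\xi|\le1$ and

$$1-r(S)=\frac1Z\sum_ue^{-\xi(u)}.$$

The positions in each $A_i$ sum to $s(2m+1)$. Since $sk=m$, this implies $\sum_u\xi(u)=0$. Using $e^{-z}\ge1-z+z^2/3$ for $|z|\le1$, we get

$$1-r(S)\ge\frac{2m}Z+\frac1{3Z}\sum_u\xi(u)^2.$$

An exact cover has $\xi=0$ and attains $2m/Z$. If element $p$ is not covered exactly once, then $\xi(p)\ne\xi(p+1)$. A bad collection therefore has at least $\zeta m/2$ nonzero values $\xi(u)$, each of size at least $1/(2m)$.

Thus, when the formula is satisfiable, every bad collection is suboptimal by $\Omega(m^{-2})$. This remains true after rounding the instance to $O(\log m)$ bits.

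*Step 3: decide the formula.* Simulate the bandit algorithm for $T$ rounds, and accept if it ever plays a collection that is not bad. An unsatisfiable formula is never accepted. If $R(T)=o(T/m^2)$, a satisfiable formula is accepted with probability $1-o(1)$.

For the first claim, take $T=\lceil\exp(m^{4/(4+c)})\rceil$. The assumed regret bound is $o(T/m^2)$, because $4(2+c)/(4+c)>2$. The simulation takes time $2^{o(N)}$.

For the second claim, take $T$ to be a sufficiently large fixed power of $m$. The regret is again $o(T/m^2)$, and the simulation takes time $\exp(\mathrm{polylog}\,N)$.

Both conclusions contradict the hypothesis. ∎
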